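# Matchings in Colored Bipartite Networks by Restricted Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let each edge of $K(n,n)$ be red or blue, and let $2\le r\le n-2$. Suppose there are $r$ disjoint red edges, $n-r$ disjoint blue edges, and a 4-cycle with an odd number of red edges. A theorem of Karzanov, reproved by Yi, Murty and Spera, says that some perfect matching then has exactly $r$ red edges. We give a short direct proof, consisting of a walk through perfect matchings and one exchange of at most four edges. The same argument works in the complete graph on $2n$ nodes. For $K(n,n)$ we also treat the remaining colorings and values of $r$, and recover the known $O(n^{2.5})$ time bound.

**Key words** assignment problem, exact matching, 0–1 matrix, transpositions.

## 1 Introduction

Given an $n\times n$ matrix $c=(c_{ij})$ of zeros and ones and an integer $r$, we want a permutation $\pi$ with

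$$\sum_{i=1}^n c_{i,\pi(i)}=r. \tag{1}$$

Karzanov [7] determined when (1) has a solution. Yi, Murty and Spera [10] gave another proof and an $O(n^{2.5})$ algorithm. The main result is Theorem 3 of [10], which is Theorem 2 below. It says that for $2\le r\le n-2$ the obvious necessary conditions are sufficient, provided some $2\times2$ submatrix of $c$ has odd sum.

The proof in [10] uses three rematching procedures and an analysis of the matrices with no such submatrix. It then proceeds by induction on $n$, leaving the base case and several other verifications to the reader. Later treatments are due to Geerdes and Szabó [4], whose inductive proof also covers complete graphs, to Gurjar, Korwar, Messner and Thierauf [5], and to Wang [9]. See [3] for the history and for other classes of graphs.

The closest argument known to us is that of Aharoni et al. [1, Theorem 5.4]. They move by transpositions from a permutation whose sum is too small to one whose sum is too large, and stop where the sum jumps from $r-1$ to $r+1$. From that jump they recover the structure of the whole matrix, through a series of claims with nested cases.

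Our contribution is to choose the walk so that the jump is easy to repair. We transpose two rows only if they have equal entries in some column. One odd submatrix, wherever it lies, makes these transpositions generate all permutations (Lemma 1). At the jump, the column with equal entries leads to a repair inside a submatrix of order at most four (Lemma 2). These two lemmas prove the main theorem, with no induction on $n$, no structure theorem and no enumeration of small graphs.

For incomplete bipartite graphs there is a randomized polynomial algorithm [8], and a deterministic one is announced in [2]. We use neither. The only outside result we need is the running time of bipartite matching, in Section 7.

## 2 Some Preliminaries

We follow the terminology of [10]. The nodes of $G=K(n,n)$ are the rows and columns of $c$, and its edges are the cells. The cell $(i,j)$ is red if $c_{ij}=1$ and blue if $c_{ij}=0$. The red and blue subgraphs are $G_R$ and $G_B$. The *weight* of a set of cells is the number of red cells in it.

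**PROBLEM 1** Given $c$ and $0\le r\le n$, find a perfect matching of weight $r$, called a *solution matching*, or show that there is none.

A solution matching can exist only if

$$G_R \text{ has a matching of size } r \quad\text{and}\quad G_B \text{ has a matching of size } n-r. \tag{2}$$

The problem is unchanged if we interchange the colors and replace $r$ by $n-r$.

A *$2\times2$ odd subgraph* consists of two rows and two columns whose four common cells have odd weight. Equivalently, the two rows have equal entries in one of the two columns and different entries in the other.

Two distinct rows *agree* if they have equal entries in at least one column. The *swap* $(a\;b)$ changes a perfect matching by exchanging the mates of rows $a$ and $b$. It changes the weight by at most 2. We call the swap *admissible* if $a$ and $b$ agree. This does not depend on the matching.

## 3 Two Procedures

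**PROCEDURE 1: To join two perfect matchings by admissible swaps.**

**Lemma 1** *If $G$ has a $2\times2$ odd subgraph, then any perfect matching can be turned into any other by at most $5(n-1)$ admissible swaps.*

**Proof.** Let $p,q$ be the rows of the odd subgraph. They agree in one of its columns and differ in the other, say $y$. There are only two colors, so every other row agrees with $p$ or with $q$ in column $y$. Hence any two rows are joined by a path of length at most 3 in which consecutive rows agree. The identity

$$(a\;d)=(a\;b)(b\;d)(a\;b)\qquad(a,b,d \text{ distinct}),$$

used at most twice, now writes any swap as a product of at most five admissible swaps. Finally, $n-1$ swaps suffice to give the rows their desired mates one after another. ∎

**PROCEDURE 2: To obtain a solution matching from an admissible swap that skips $r$.**

**Lemma 2** *Let $2\le r\le n-2$. If two perfect matchings of weights $r+1$ and $r-1$ differ by an admissible swap, then there is a solution matching.*

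**Proof.** The two swapped rows have the same color in some column. The hypotheses are symmetric in the colors, so assume this color is blue.

Let $M$ be the matching of weight $r+1$. The swap replaces two red cells of $M$ by two blue cells. We can therefore number the rows and columns so that $M$ is the main diagonal and the swapped rows are rows 1 and 2, beginning

$$\begin{matrix}1&0&0\\0&1&0\end{matrix}$$

If $c_{33}=0$, the upper left corner of $c$ has form (a) below, where each $*$ is an unknown entry.

Suppose $c_{33}=1$. Since $r+1<n$, some diagonal cell is blue, and we may take it to be $(4,4)$. If $c_{41}=c_{42}=0$, we have form (b). Otherwise we may assume $c_{41}=1$, by the symmetry between the indices 1 and 2, and we have form (c).

$$
\underset{\text{(a)}}{\begin{pmatrix}
1&\mathbf 0&\mathbf 0\\
0&\mathbf 1&\mathbf 0\\
\boxed{*}&*&0
\end{pmatrix}}
\qquad
\underset{\text{(b)}}{\begin{pmatrix}
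1&0&0&\boxed{*}\\
\mathbf 0&\mathbf 1&0&*\\
{*}&*&\boxed{1}&*\\
\mathbf 0&\mathbf 0&*&0
\end{pmatrix}}
\qquad
\underset{\text{(c)}}{\begin{pmatrix}
1&\mathbf 0&\mathbf 0&*\\
0&\mathbf 1&\mathbf 0&*\\
{*}&*&1&\boxed{*}\\
\boxed{1}&*&*&0
\end{pmatrix}}
$$

The bold block is $\{1,2\}\times\{2,3\}$ in (a) and (c), and $\{2,4\}\times\{1,2\}$ in (b). It has exactly one red cell, so its two perfect matchings have weights 0 and 1. Choose the one whose weight, added to the boxed $*$, gives 1.

This choice and the boxed cells form a perfect matching of the displayed corner. Its weight is 1 in (a) and 2 in (b) and (c), in each case one less than the weight of the corner's diagonal. Adding the cells of $M$ outside the corner gives a perfect matching of weight $r$. ∎

## 4 The Special Case with No 2×2 Odd Subgraph

This section is needed for the algorithm but not for the main theorem. The argument is the one in [10], shortened. Two rows are *complementary* if they differ in every column.

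**Lemma 3** *$G$ has no $2\times2$ odd subgraph iff every row is equal or complementary to row 1.*

**Proof.** Two rows contain no odd subgraph iff they are equal or complementary. If this relation holds between row 1 and every row, it holds between any two rows. ∎

**Theorem 1** *Suppose $G$ has no $2\times2$ odd subgraph. Let $a$ be the number of rows equal to row 1, and $b$ the number of red cells in row 1. A solution matching exists iff $t=(r+a+b-n)/2$ is an integer and*

$$\max(0,a+b-n)\le t\le\min(a,b).$$

**Proof.** Let $A'$ be the set of rows equal to row 1, and $B'$ the set of columns in which row 1 is red. Let $A''$ and $B''$ be their complements. By Lemma 3 the red cells are exactly those of $A'\times B'$ and $A''\times B''$.

A perfect matching with $s$ cells in $A'\times B'$ has

$$s,\qquad a-s,\qquad b-s,\qquad n-a-b+s \tag{3}$$

cells in $A'\times B'$, $A'\times B''$, $A''\times B'$, $A''\times B''$ respectively. Its weight is $n-a-b+2s$, which equals $r$ iff $s=t$.

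The stated conditions say that the numbers (3) are nonnegative integers for $s=t$, so they are necessary. When they hold, split each of $A',A'',B',B''$ into two parts of the sizes prescribed by (3), and match corresponding parts. ∎

## 5 Conditions for the Existence of a Solution Matching

We state the main theorem as the contrapositive of [10, Theorem 3]. The hypothesis $n\ge4$ made there follows from the range of $r$.

**Theorem 2** *Let $2\le r\le n-2$. Suppose $G_R$ has a matching of size $r$, $G_B$ has a matching of size $n-r$, and $G$ has a $2\times2$ odd subgraph. Then $G$ has a solution matching.*

**Proof.** Since $G$ is complete bipartite, the red matching extends to a perfect matching of weight at least $r$, and the blue matching to one of weight at most $r$. Join these two by admissible swaps, using Lemma 1. Each swap changes the weight by at most 2. So either the walk meets a matching of weight $r$, or some swap leads from weight $r+1$ to weight $r-1$, and Lemma 2 applies. ∎

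The restriction on $r$ is needed. For $n\ge3$ the identity matrix has an odd subgraph and satisfies (2) with $r=n-1$, but it has no perfect matching of that weight.

For $r=0$ and $r=n$, condition (2) is clearly sufficient. The next theorem, which is [10, Theorem 7], settles $r=n-1$. Interchanging the colors then settles $r=1$.

**Theorem 3** *Let $\alpha$ be the largest size of a matching in $G_R$. There is a perfect matching of weight $n-1$ iff either $\alpha=n-1$, or $\alpha=n$ and some $2\times2$ subgraph has exactly three red cells.*

**Proof.** If $\alpha<n-1$ there is no such matching. If $\alpha=n-1$, the edge that completes a largest red matching must be blue, and we are done.

Let $\alpha=n$, and number the columns so that the main diagonal is red. Write $i\sim j$ if $c_{ij}=1$. This relation is reflexive. We show that the matching and the subgraph both exist if $\sim$ is not an equivalence relation, and that neither exists if it is.

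(i) Suppose $i\sim j$ but $j\not\sim i$. Complete $(i,j),(j,i)$ by diagonal cells to get weight $n-1$. The subgraph $\{i,j\}\times\{i,j\}$ has exactly three red cells.

(ii) Suppose $\sim$ is symmetric, and $i\sim j\sim k$ but $i\not\sim k$. Complete $(i,j),(j,k),(k,i)$ by diagonal cells to get weight $n-1$. The subgraph $\{i,j\}\times\{j,k\}$ has exactly three red cells.

(iii) Suppose $\sim$ is an equivalence relation. Then three red cells of a $2\times2$ subgraph force the fourth to be red. A perfect matching that joins a row of some class to a column outside that class must also join a row outside the class to a column inside it. So it cannot have exactly one blue cell. ∎

Karzanov's counterpart of Theorem 2 for complete graphs needs no new exchange.

**Theorem 4** *Let $2\le r\le n-2$, and color the edges of the complete graph on $2n$ nodes red and blue. Suppose there are a red matching of size $r$, a blue matching of size $n-r$, and a 4-cycle with an odd number of red edges. Then some perfect matching has exactly $r$ red edges.*

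**Proof.** Say that two nodes agree if some third node is joined to both in the same color. A swap is now the action on perfect matchings of a transposition of two nodes, and it is admissible if they agree.

Label the odd 4-cycle $p,x,q,y$ so that $px,qx$ have the same color and $py,qy$ do not. Then $p$ agrees with $q$, and every node outside $\{p,q,y\}$ agrees with $p$ or $q$. As in Lemma 1, every permutation fixing $y$ is a product of admissible transpositions. Any perfect matching can be carried to any other by a permutation fixing $y$.

As in Theorem 2, we therefore either meet weight $r$ or find an admissible swap $(a\;b)$ taking a matching $M$ of weight $r+1$ to one of weight $r-1$. In the latter case let $z$ be joined to $a$ and $b$ in the same color. The swap replaces two red edges by two blue ones, so $z$ is not the mate of $a$ or $b$ in $M$. Call one end of each edge of $M$ a row and the other a column, making $a,b$ rows and $z$ a column. Lemma 2 applies to the resulting $K(n,n)$. ∎

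## 6 Algorithm for the General Problem

The following steps solve Problem 1 on $K(n,n)$ for every coloring and every $r$.

**Step 1:** Find maximum matchings in $G_R$ and $G_B$. If (2) fails, report that there is no solution and stop. If $r=n$ or $r=0$, return the red or the blue perfect matching respectively and stop.

**Step 2:** If $r=1$, interchange the colors and replace $r$ by $n-1$. If now $r=n-1$, follow the proof of Theorem 3 and stop.

**Step 3:** Compare each row with row 1. If all are equal or complementary to it, follow the proof of Theorem 1 and stop. Otherwise the comparison has found a $2\times2$ odd subgraph.

**Step 4:** Extend the two matchings of Step 1 to perfect matchings. Run Procedure 1 from one toward the other until the weight equals $r$ or skips it. In the first case return the current matching. In the second, return the matching given by Procedure 2.

## 7 Computational Complexity

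Hopcroft and Karp [6] find a maximum matching in a bipartite graph on $2n$ nodes in $O(n^{2.5})$ time. Step 1 does this twice.

In Step 2, the symmetry of $\sim$ is checked in $O(n^2)$ time. If $\sim$ is symmetric, view it as a graph and find its components. Either every component is complete and we are in case (iii), or some component contains two nonadjacent nodes. In the latter case the first three nodes of a shortest path between them give case (ii). This takes $O(n^2)$ time, as does Step 3.

Step 4 makes at most $5(n-1)$ swaps, each updating the weight in constant time, and then at most one scan of a matching and one exchange.

The algorithm thus consists of two maximum matching computations and $O(n^2)$ further work, for a total of $O(n^{2.5})$.

## 8 Acknowledgements

The characterizations are due to Karzanov [7], and the formulation and time bound used here to Yi, Murty and Spera [10]. Walking by swaps to a jump over $r$ is a known idea; see [1], and the continuity arguments of [9]. The $2\times2$ pattern at the jump is the irreducible subgraph of [10], and small exchanges around it occur in both [1] and [10]. It is classical that the transpositions along the edges of a connected graph generate the symmetric group.

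What we offer as new is the restriction of the walk to agreeing rows, and the resulting reduction of the theorem to Lemma 2. The full texts of [4], [5], [7] and [9] were not available to us, so our detailed comparison of proofs is with [1] and [10] only.
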